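# Correctness Kernels and Complete Shells of Programs: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correctness kernel of an abstract domain is the simplest domain that approximates some given functions exactly as the original does. A static analyzer, however, is judged by its results on programs. We determine for which programs a simplest domain with the same results always exists. Programs are deterministic flow graphs over uninterpreted statements, analyzed with best correct approximations and without widening. For a finite set of programs we give a graph condition, decidable in polynomial time, that separates two extremes. If it holds, every abstract domain with continuous transfer functions has a kernel, given by an explicit formula. If it fails, some finite domain has no kernel. Moreover, unless P = NP, no polynomial-time algorithm then distinguishes explicitly given domains of size $M$ that can be simplified to size $M^{\varepsilon}$ from those that cannot be simplified below $M^{1-\varepsilon}$. A second graph condition gives the same dichotomy for least complete refinements, where statements range over continuous functions on arbitrary complete lattices.

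## 1 Introduction

Abstract interpretation offers two canonical ways of fitting an abstract domain to a set of continuous functions. The *complete shell* [11] adds as little as possible to make the approximation of these functions complete. The *correctness kernel* of Giacobazzi and Ranzato [9] removes as much as possible while leaving their best correct approximations unchanged.

Both constructions treat each function as a single step. An analyzer works differently: it abstracts at every program point, joins at confluences and iterates around loops. One can apply the kernel to each statement, but this preserves intermediate results that the user may never look at. The natural goal is the simplest domain that gives the same results *on the programs of interest*.

Let us see what happens with two statements. Consider
$$a:\ x:=4,\qquad b:\ x:=x \bmod 2,\qquad A=\{\mathbb Z,\ 2\mathbb Z,\ 4\mathbb Z,\ \{0\}\}.$$
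The kernel of $A$ for the functions $a$ and $b$ is $A$ itself. The analysis of the program $a;b$ returns $\{0\}$ on every input, and it still does so in each of the simpler domains
$$B_1=\{\mathbb Z,2\mathbb Z,\{0\}\},\qquad B_2=\{\mathbb Z,4\mathbb Z,\{0\}\}.$$
In $B_1\cap B_2$ it returns $\mathbb Z$. Hence $A$ has no kernel for $a;b$: some assertion is needed at the semicolon, and the results do not determine which one. If we also observe the analysis of $a$, then $B_2$ is the kernel. If we observe $b$ instead, then $B_1$ is.

We show that this example, suitably extended to branches and loops, accounts for all cases. Fix a finite set $\Gamma$ of observed programs, given as deterministic flow graphs. Roughly, a program point is *produced* if all the flow into it is the output of an observed program. It is *consumed* if all the flow out of it passes through observed programs that start there. Our main result, Theorem 6.2, has three parts.

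1. Kernels for $\Gamma$ exist for all domains with continuous transfer functions if and only if every program point is produced or consumed.
2. Complete shells for $\Gamma$ exist for all domains and all continuous interpretations on complete lattices if and only if every program point is consumed.
3. When the relevant condition holds, a smallest solution in an explicitly given finite lattice can be computed in polynomial time. When it fails, and P ≠ NP, one cannot even distinguish in polynomial time between optimum at most $M^\varepsilon$ and optimum at least $M^{1-\varepsilon}$, where $M$ is the size of the lattice.

The existence theorems of [9] and [11], for finitely many unary functions, are the case where each program is one statement. At the other extreme, a single program with distinct statements and at least one inner point is on the hard side. This already applies to $a;b$.

Giacobazzi and Ranzato found it surprising that their kernel problem reduces to a completeness problem [9, Remark 3.2]. Our result explains this: whenever kernels for $\Gamma$ always exist, that reduction yields them.

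## 2 Correctness Kernels of Programs

### 2.1 Abstract Interpretation Background

**Abstract Domains.** We use the standard framework [5, 6]. An abstract domain of a complete lattice $C$ is a subset $A\subseteq C$ closed under arbitrary meets. We write $\mathrm{Abs}(C)$ for the set of these domains, $\mathrm{Cl}_\wedge$ for closure under meets, and $\rho_A(x)$ for the least element of $A$ above $x$. Smaller sets are simpler domains. The best correct approximation (b.c.a.) of a monotone $f:C\to C$ is $f^A=\rho_A\circ f:A\to A$. A function is *continuous* if it preserves lubs of nonempty chains.

**Programs.** A *program* $G$ has a finite set $V_G$ of points, finitely many edges $(u,a,w)$ labelled by statement names, and two distinct points $\mathit{in}_G$ and $\mathit{out}_G$. Every point must lie on a walk from $\mathit{in}_G$ to $\mathit{out}_G$. Programs are *deterministic*: the edges leaving a point have distinct labels, as do the two guards of a conditional. Labels may otherwise repeat, and loops are unrestricted. A point $u$ *dominates* $w$ if every walk from $\mathit{in}_G$ to $w$ meets $u$. It does so *strictly* if also $u\ne w$. Dominance is a partial order.

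**Analyses.** An *interpretation* $(C,f)$ gives a monotone map $f_a:C\to C$ for each statement $a$. An *annotation* of $G$ is a map $J:V_G\to C$ with $f_a(J(u))\le J(w)$ for every edge $(u,a,w)$. It has *input* $x$ if $x\le J(\mathit{in}_G)$. It goes *from $x$ to $y$* if, in addition, $J(\mathit{out}_G)\le y$.

Annotations are closed under pointwise meets, so there is a least $A$-valued annotation with input $x$. This is the usual least solution of the dataflow equations with transfer functions $f_a^A$. Its value at $\mathit{out}_G$ is denoted by $[\![G]\!]^A(x)$, and we put $[\![G]\!]=[\![G]\!]^C$. If $B\subseteq A$, then $[\![G]\!]^A\le[\![G]\!]^B$. For a program consisting of one edge $a$, we have $[\![a]\!]^A=\rho_A\circ f_a\circ\rho_A$.

### 2.2 The Problem

From now on, $\Gamma$ is a finite set of programs.

**Definition 2.1.** Let $A,B\in\mathrm{Abs}(C)$.

- $B$ is *equivalent* to $A$ if $[\![G]\!]^B=[\![G]\!]^A$ for all $G\in\Gamma$. The least such $B$ under inclusion, if there is one, is the *correctness kernel* of $A$ for $\Gamma$.
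- $B$ is *complete* if $[\![G]\!]^B=\rho_B\circ[\![G]\!]$ for all $G\in\Gamma$. The least complete $B\supseteq A$, if there is one, is the *complete shell* of $A$ for $\Gamma$.

We say that $\Gamma$ *has kernels* if the kernel exists whenever all the $f_a^A$ are continuous on $A$. We say that $\Gamma$ *has shells* if the shell exists whenever all the $f_a$ are continuous on $C$. ∎

The hypothesis used in [9], continuity of $f_a\circ\rho_A$, implies continuity of $f_a^A$.

Even without a least solution, one may ask for a solution with the fewest elements. For fixed $\Gamma$ we consider two problems. The input of each includes a finite lattice $L$ and monotone maps on it, all given by tables.

- $\mathsf{Simplify}(\Gamma)$: find a smallest $B\in\mathrm{Abs}(L)$ equivalent to $L$. Here $L$ represents the original domain with its b.c.a.'s.
- $\mathsf{Refine}(\Gamma)$: given also $A\in\mathrm{Abs}(L)$, find a smallest complete $B\supseteq A$.

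We call such a problem *inapproximable* if the following holds for every $0<\varepsilon<1/2$. Unless P = NP, no polynomial-time algorithm distinguishes instances with optimum at most $|L|^\varepsilon$ from instances with optimum at least $|L|^{1-\varepsilon}$.

### 2.3 The Candidates

Viewing each program as one function gives candidates for the kernel and the shell. Call $B$ *stable* if, for all $G\in\Gamma$, $z\in C$ and $y\in B$,
$$[\![G]\!](z)\le y\ \Longrightarrow\ [\![G]\!](\rho_B(z))\le y.$$
This is completeness for the functions $[\![G]\!]$ in the sense of [11]. Also put
$$\mathcal K_\Gamma(A)=\mathrm{Cl}_\wedge\Big(\bigcup_{G\in\Gamma}\ \bigcup_{y\in\operatorname{img}[\![G]\!]^A}\big(\{y\}\cup\max\{z\in A\mid [\![G]\!]^A(z)\le y\}\big)\Big).$$
This is the formula of [9] with program analyses in place of b.c.a.'s. The next lemma adapts the arguments of [9, 11].

**Lemma 2.2.**

1. *Let the $f_a$ be continuous. Then each set $\{z\mid[\![G]\!](z)\le y\}$ is closed under lubs of nonempty chains. Every $A$ has a least stable refinement $\mathcal S_\Gamma(A)$, and every complete $B\supseteq A$ contains it.*
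2. *Every domain equivalent to $A$ contains $\mathcal K_\Gamma(A)$. If the $f_a^A$ are continuous, then $\mathcal K_\Gamma(A)$ is stable in the interpretation $(A,f^A)$.*

*Proof.* (1) The least annotations for a chain of inputs form a chain, and its pointwise lub is an annotation by continuity. This proves the first claim.

By Zorn's lemma, each element of $\{z\mid[\![G]\!](z)\le y\}$ therefore lies below a maximal one. Thus $B$ is stable iff it contains these maximal elements for all $G\in\Gamma$ and $y\in B$. This property holds for $C$ and is preserved by intersections, so $\mathcal S_\Gamma(A)$ exists.

Finally, a complete $B$ is stable, because
$$[\![G]\!]\circ\rho_B\le[\![G]\!]^B\circ\rho_B=[\![G]\!]^B=\rho_B\circ[\![G]\!].$$

(2) Let $g=[\![G]\!]^A=[\![G]\!]^B$. Then $\operatorname{img}g\subseteq B$ and $g\circ\rho_A=g=g\circ\rho_B$. If $z$ is maximal in $\{z\in A\mid g(z)\le y\}$, then $\rho_A(\rho_B(z))$ is in this set and lies above $z$. It therefore equals $z$, so $z\in B$.

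For stability, let $z\in A$. By (1), applied in $(A,f^A)$, there is a maximal $z'\ge z$ with $g(z')\le g(z)$. Since $z'\in\mathcal K_\Gamma(A)$, we get $g(\rho_{\mathcal K_\Gamma(A)}(z))\le g(z)$. ∎

The candidates contain the assertions needed at the entry and exit of each program. The question is whether they also contain enough assertions for the points in between.

## 3 Produced and Consumed Points

Let $G,H\in\Gamma$. An *occurrence* of $H$ in $G$ is a map $h:V_H\to V_G$ that sends each edge to an edge with the same label. It is *rooted* at $h(\mathit{in}_H)$ and *ends* at $h(\mathit{out}_H)$. By determinism, $H$ and the root determine $h$. We regard $H$ as part of the data of $h$.

Flow in $G$ may enter an occurrence from the side, so we isolate the part where this does not happen. The *core* of $h$ is the largest set $K\subseteq V_H$ such that, for each $\kappa\in K\setminus\{\mathit{in}_H\}$:

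- $h(\kappa)\ne\mathit{in}_G$, and
- every edge of $G$ entering $h(\kappa)$ is the image of an edge from a point of $K$ to $\kappa$.

The core contains $\mathit{in}_H$. The image of an edge from the core to $\mathit{out}_H$ is a *final edge* of $h$. The image of an edge from the core to $\mathit{in}_H$ is a *return edge* of $h$.

**Lemma 3.1.** *An occurrence $h$ is injective on its core. Its root strictly dominates $h(\kappa)$ for every core point $\kappa\ne\mathit{in}_H$.*

*Proof.* Let $\kappa\neq\mathit{in}_H$ be in the core, and take any walk from $\mathit{in}_G$ to $h(\kappa)$. Lift it backwards inside the core, starting at $\kappa$, until $\mathit{in}_H$ is reached. This must happen, since no other core point lies over $\mathit{in}_G$. Thus the walk meets the root before its last position. A shortest walk to the root does not do this, so $h(\kappa)$ is not the root. This proves strict dominance.

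The lift therefore stops exactly at the last visit of the walk to the root. The word read after that visit leads from $\mathit{in}_H$ to $\kappa$. Since $H$ is deterministic, $h(\kappa)$ determines $\kappa$. ∎

Let $\mathcal W$ be a set of occurrences rooted at a point $v$ of $G$. An edge is *$\mathcal W$-open* if it is not a final edge of any member of $\mathcal W$. Let $D(\mathcal W)$ be the set of points reachable from $v$ along open edges, including $v$. Let $R(\mathcal W)$ be the set of open edges from $D(\mathcal W)$ to $v$.

**Definition 3.2.** A point $v$ of $G\in\Gamma$ is *produced* if some occurrence of some $H\in\Gamma$ ends at $v$ and has $\mathit{out}_H$ in its core. It is *consumed* if there is a set $\mathcal W$ of occurrences rooted at $v$, called a *witness*, such that:

- **(C1)** every edge of $R(\mathcal W)$ is a return edge of every member of $\mathcal W$;
- **(C2)** if $\mathit{out}_G\in D(\mathcal W)$, then $v=\mathit{out}_G$ and $R(\mathcal W)=\varnothing$. ∎

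The identity occurrence shows that $\mathit{in}_G$ is always consumed and $\mathit{out}_G$ is always produced. An exit with no outgoing edges is also consumed, with the empty witness.

To search for a witness, let $\mathcal W_1$ consist of all occurrences rooted at $v$. Write $D_i=D(\mathcal W_i)$ and $R_i=R(\mathcal W_i)$, and put
$$\mathcal W_{i+1}=\{h\in\mathcal W_i\mid\text{every edge of }R_i\text{ is a return edge of }h\}.\tag{$*$}$$
Let $k\ge1$ be least with $\mathcal W_{k+1}=\mathcal W_k$.

**Lemma 3.3.**

1. *The point $v$ is consumed iff $\mathcal W_k$ satisfies (C2). Being produced and being consumed are decidable in time polynomial in the size of $\Gamma$.*
2. *If $\mathcal W$ is a witness for $v$, then $v$ dominates every point of $D(\mathcal W)$.*

*Proof.* (1) The set $\mathcal W_k$ satisfies (C1). Enlarging a set of occurrences can only shrink $D$ and $R$. By induction, every witness is therefore contained in each $\mathcal W_i$, and (C2) passes from the witness to $\mathcal W_k$. There are at most $|\Gamma|\,|V_G|$ occurrences in $G$. Their cores and the sequence $(*)$ are computed by repeated deletion.

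(2) Let $w\in D(\mathcal W)\setminus\{v\}$ and take a walk from $w$ to $\mathit{out}_G$. By (C2), it has a first edge $e$ that is not open or enters $v$. If $e$ is not open, it is a final edge of some $h\in\mathcal W$. Otherwise $e\in R(\mathcal W)$. Then (C2) gives $\mathit{out}_G\notin D(\mathcal W)$, so $\mathcal W\ne\varnothing$, and $e$ is a return edge of some $h\in\mathcal W$.

In both cases the source of $e$ is the image of a core point of $h$. The walk from $w$ to this source avoids $v$, so it lifts backwards inside the core. Lemma 3.1 now applies to $w$. ∎

**Example 3.4.** Suppose that all programs are straight-line, that is, nonempty words. An inner point cutting a word into $w_1w_2$ is produced iff some word of $\Gamma$ is a suffix of $w_1$. It is consumed iff some word of $\Gamma$ is a prefix of $w_2$. ∎

**Example 3.5.** Let $G$ be the four-point program $a;(b;c)^*;d$, with loop head $v$. Let $H$ be $(b;c)^*;d$. For $\Gamma=\{G,H,c\}$ all points are consumed. In particular, the occurrence of $H$ gives a witness for $v$, with the $c$-edge as return edge.

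For $\Gamma=\{G,c,d\}$, the point $v$ is not consumed, because flow can go around the loop without crossing a final edge of an occurrence rooted at $v$. It is not produced either: the occurrence of $c$ ends at $v$, but it does not account for the $a$-edge. ∎

## 4 Existence of Kernels and Shells

Fix a continuous interpretation and a stable domain $B$, and write $\rho=\rho_B$. For $S\subseteq V_G$, an *$S$-annotation* is an annotation $J$ with $J(S)\subseteq B$. These are closed under meets, so there is a least one for each input. Call $(G,S)$ *exact* if, for every $z$, there is an $S$-annotation from $z$ to $[\![G]\!](z)$. Clearly $(G,\varnothing)$ is exact.

For an occurrence $h$ in $G$, let $S_h$ be the set of core points that $h$ maps into $S$. By Lemma 3.1, $|S_h|\le|S|$.

The key step moves the assertions at consumed points into $B$.

**Lemma 4.1.** *Let $J$ be an $S$-annotation of $G\in\Gamma$. Let $T$ be a set of consumed points of $G$, with witnesses $\mathcal W_t$ for $t\in T$. Put $D_t=D(\mathcal W_t)$ and $D=\bigcup_{t\in T}D_t$. Assume that:*

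- *(a) $T\cap D_t=\{t\}$ for all $t\in T$;*
- *(b) $(H,S_h)$ is exact for every occurrence $h$, of a program $H$, in any $\mathcal W_t$;*
- *(c) either $\operatorname{img}[\![H]\!]\subseteq B$ for all $H\in\Gamma$, or $J(w)\in B$ for all $w\notin D$.*

*Then there is an $S$-annotation $U$ from $J(\mathit{in}_G)$ to $\rho(J(\mathit{out}_G))$ with the following property. If no point of $T$ strictly dominates $w$, then $U(w)\in B$ when $w\in T$, and $U(w)=J(w)$ when $w\notin T$.*

*Proof.* For $h\in\mathcal W_t$ put $y_h=\rho([\![H]\!](J(t)))$. Since $J\circ h$ is an annotation of $H$,
$$[\![H]\!](J(t))\le J(h(\mathit{out}_H)).\tag{1}$$
Let
$$Z_t=\{z\ge J(t)\mid[\![H]\!](z)\le y_h\text{ for all }h\in\mathcal W_t\}.$$
This set contains $J(t)$. It is closed under $\rho$ by stability, and under lubs of nonempty chains by Lemma 2.2. If $R(\mathcal W_t)=\varnothing$, put $z_t=\rho(J(t))$. Otherwise let $z_t$ be a maximal element of $Z_t$. In both cases $z_t\in Z_t\cap B$.

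Let $I_h$ be the least $S_h$-annotation of $H$ with input $z_t$. By (b), $I_h(\mathit{out}_H)\le y_h$. Hence the meet of the values $I_h(\mathit{in}_H)$ belongs to $Z_t$ and lies above $z_t$. By maximality,
$$R(\mathcal W_t)\ne\varnothing\ \Longrightarrow\ \bigwedge_{h\in\mathcal W_t}I_h(\mathit{in}_H)=z_t.\tag{2}$$

Define $U(w)$ as the meet of the following *bounds at $w$*:

- (i) $I_h(\kappa)$, for every $t\in T$, $h\in\mathcal W_t$ and core point $\kappa\ne\mathit{in}_H$ with $h(\kappa)=w$;
- (ii) $z_w$, if $w\in T$;
- (iii) $J(w)$, if $w\notin D$.

All bounds at a point of $S$ belong to $B$. Also, $U(h(\kappa))\le I_h(\kappa)$ for every core point $\kappa$, including $\mathit{in}_H$.

Let $e=(u,a,w)$ be an edge. We check that $f_a(U(u))$ lies below every bound at $w$. For a bound of type (i), the edge $e$ is the image of an edge from the core to $\kappa$, and the claim follows because $I_h$ is an annotation. For a bound of type (ii) or (iii) there are three cases.

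- *$u\notin D$.* Then $f_a(U(u))\le f_a(J(u))\le J(w)$, which is below the bound.
- *$u\in D_t$ and $e$ is a final edge of some $h\in\mathcal W_t$.* Then $f_a(U(u))\le I_h(\mathit{out}_H)\le y_h$. If $w\in T$, then (1) gives $y_h\le\rho(J(w))\le z_w$. If $w\notin D$, then (1) and (c) give $y_h\le J(w)$.
- *$u\in D_t$ and $e$ is $\mathcal W_t$-open.* Then $w\in D_t$, so the bound has type (ii), and $w=t$ by (a). Thus $e\in R(\mathcal W_t)$. By (C1), $f_a(U(u))\le I_h(\mathit{in}_H)$ for all $h\in\mathcal W_t$, and (2) applies.

So $U$ is an $S$-annotation. By (C2), either $\mathit{out}_G\notin D$, or $\mathit{out}_G\in T$ and $z_{\mathit{out}_G}=\rho(J(\mathit{out}_G))$. Hence $U(\mathit{out}_G)\le\rho(J(\mathit{out}_G))$.

Finally, suppose that no point of $T$ strictly dominates $w$. By Lemmas 3.1 and 3.3, the only bound at $w$ is (ii) if $w\in T$, and (iii) otherwise. This gives the stated property. Applied to $\mathit{in}_G$, it also gives $U(\mathit{in}_G)\ge J(\mathit{in}_G)$. ∎

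**Theorem 4.2.**

1. *Suppose that every point of every $G\in\Gamma$ is produced or consumed. If the $f_a^A$ are continuous, then $\mathcal K_\Gamma(A)$ is the correctness kernel of $A$.*
2. *Suppose that every point of every $G\in\Gamma$ is consumed. If the $f_a$ are continuous, then $\mathcal S_\Gamma(A)$ is the complete shell of $A$.*

*Proof.* (1) Work in the interpretation $(A,f^A)$, whose annotations are the $A$-valued annotations of $(C,f)$. The domain $B=\mathcal K_\Gamma(A)$ is stable and contains the image of each $[\![H]\!]$. By Lemma 2.2, it suffices to show that every $(G,V_G)$ is exact. We prove that $(G,S)$ is exact by induction on $|S|$, simultaneously for all $G\in\Gamma$.

Let $S=S'\cup\{v\}$ with $v\notin S'$, and let $J$ be an $S'$-annotation from $z$ to $[\![G]\!](z)$. All pairs $(H,S'_h)$ are exact by induction. If $v$ is consumed, Lemma 4.1 with $T=\{v\}$ gives an $S$-annotation from $z$ to $\rho([\![G]\!](z))=[\![G]\!](z)$.

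Suppose instead that $v$ is produced by an occurrence $h$ of $H$ with root $u$. Let $I$ be the least $S'_h$-annotation of $H$ with input $J(u)$. Since $J\circ h$ is another such annotation, $I\le J\circ h$ and $I(\mathit{in}_H)=J(u)$. By exactness, $I(\mathit{out}_H)=[\![H]\!](J(u))\in B$.

Replace $J(h(\kappa))$ by $I(\kappa)$ for every core point $\kappa$. This is well defined by Lemma 3.1. It only lowers values, and it changes neither $J(u)$ nor $J(\mathit{in}_G)$. Every edge entering a changed point is the image of an edge inside the core, so its constraint still holds. The result is an $S$-annotation from $z$ to $[\![G]\!](z)$.

(2) Let $B=\mathcal S_\Gamma(A)$, $z\in C$ and $y=\rho([\![G]\!](z))$. By Lemma 2.2, it suffices to find a $B$-valued annotation from $z$ to $y$. We maintain an annotation $J$ from $z$ to $y$ and a set $F\subseteq V_G$ that is closed under taking dominators and satisfies $J(F)\subseteq B$. Initially $F=\varnothing$.

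If $F\ne V_G$, fix a witness for each point and scan $V_G\setminus F$ so that dominators come first. Put a point into $T$ unless it lies in $D_t$ for a previously chosen $t$. By Lemma 3.3(2), condition (a) holds and $D=V_G\setminus F$. So Lemma 4.1 applies with $S=\varnothing$ and yields an annotation $U$ from $z$ to $y$.

Let $v$ be the first point scanned. It belongs to $T$, and all its strict dominators are in $F$. No point of $F\cup\{v\}$ is strictly dominated by a point of $T$, so $U(F\cup\{v\})\subseteq B$. Replace $(J,F)$ by $(U,F\cup\{v\})$ and repeat. ∎

**Example 4.3.** Given a program $G$ and a point $v\ne\mathit{in}_G$, let $G_v$ be the restriction of $G$ to the points that can reach $v$, with exit $v$. Observing all the $G_v$ means observing the invariants computed at all these points, for all inputs. Each point $w\ne\mathit{in}_G$ of $G_v$ is produced by the inclusion of $G_w$. This set of programs therefore has kernels, whatever the loop structure of $G$. ∎

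## 5 Obstructions

We now turn a point that violates the graph condition into a finite interpretation. In it, one abstract value is indispensable inside a program, although no observed program distinguishes it, as an input, from the next larger value.

**Definition 5.1.** An *obstruction* for $\Gamma$ is an interpretation on a finite lattice $L$, together with elements $m<m^+$, such that every element strictly above $m$ lies above $m^+$, and:

- **(O1)** $[\![H]\!](m^+)=[\![H]\!](m)$ for all $H\in\Gamma$;
- **(O2)** for some $G\in\Gamma$ and $x,y\in L\setminus\{m\}$, there is an annotation of $G$ from $x$ to $y$, and every such annotation takes the value $m$.

It is *hidden* if $m\notin\operatorname{img}[\![H]\!]$ for all $H\in\Gamma$. ∎

**Lemma 5.2.** *If a point $v$ of some $G\in\Gamma$ is not consumed, then $\Gamma$ has an obstruction. If $v$ is not produced either, then $\Gamma$ has a hidden obstruction.*

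*Proof.* Note that $v\ne\mathit{in}_G$. Let $\mathcal W_i,D_i,R_i$ and $k$ be as in $(*)$, so that $\mathcal W_k$ violates (C2). Let $n$ be the largest number of points of a program in $\Gamma$. Intervals below are intervals of integers.

An abstract value will record a point of $G$, a *depth* and a *level*. The depth measures how far back all incoming flow has been received. The level tracks an imprecision introduced at $v$.

*The lattice.* Let $\mathrm{In}(w)$ be the set of edges of $G$ entering $w$, with one extra dummy element when $w=\mathit{in}_G$. For $w\ne v$ let $Y_w=[0,k]$. Let $Y_v$ be $[0,k]^{\mathrm{In}(v)}$ with a new least element added. We write $o$ for the least element of each $Y_w$. Put
$$X_w=[0,n]^{\mathrm{In}(w)}\times Y_w,$$
ordered componentwise. Let $L$ be the disjoint union of the $X_w$, with a new bottom $\bot$ and a new top $\top$. Elements of different $X_w$ are incomparable.

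The *depth* of $(p,q)\in X_w$ is $\min_e p(e)$. For $w\ne v$, its *level* is $q$. For $w=v$, its level is $0$ if $q=o$. Otherwise it is the largest $i\in[1,k]$ such that $q(e)\ge j$ for all $1\le j<i$ and $e\in R_j$. Depth and level are monotone.

Writing $\bar n$ and $\bar 0$ for constant vectors, let
$$m=(\bar n,o)\in X_v,\qquad m^+=(\bar n,\bar0)\in X_v.$$
Every element strictly above $m$ lies above $m^+$.

*The maps.* Put $f_a(\bot)=\bot$ and $f_a(\top)=\top$. Let $z\in X_u$. If no $a$-edge leaves $u$, put $f_a(z)=\top$. Otherwise let $e=(u,a,w)$ be that edge, let $i$ be the level of $z$, and set
$$d=\min(n,\operatorname{depth}(z)+1),\qquad
\ell=\begin{cases}i&\text{if }\operatorname{depth}(z)=n,\ i\ge1\text{ and }e\text{ is }\mathcal W_i\text{-open},\\0&\text{otherwise.}\end{cases}$$
Put $f_a(z)=(d\,\mathbf 1_e,q')\in X_w$, where $\mathbf 1_e$ is the indicator vector of $e$. Here $q'=o$ if $\ell=0$. If $\ell>0$, then $q'=\ell$ for $w\ne v$, and $q'=\ell\,\mathbf 1_e$ for $w=v$. These maps are monotone, because a $\mathcal W_i$-open edge is $\mathcal W_j$-open for all $j\ge i$.

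*Step 1: annotations follow occurrences.* Let $J$ be an annotation of $H\in\Gamma$ with input $z\in X_u$ and $J(\mathit{out}_H)\ne\top$. Every point lies on a walk from entry to exit, so $J$ avoids both $\bot$ and $\top$. The rule $J(\kappa)\in X_{h(\kappa)}$ then defines an occurrence $h$ of $H$ in $G$ rooted at $u$. Conversely, given such an $h$, sending each $\kappa$ to the top of $X_{h(\kappa)}$ is an annotation.

Thus $[\![H]\!](z)=\top$ if $H$ has no occurrence rooted at $u$. Otherwise the least annotation $J$ with input $z$ satisfies $J(\kappa)\in X_{h(\kappa)}$ for all $\kappa$.

*Step 2: in this least annotation, every point of depth $n$ is in the core of $h$.* Let $K_d$ consist of $\mathit{in}_H$ and the points $\kappa$ with $\operatorname{depth}(J(\kappa))\ge d$. The sets $K_0\supseteq\dots\supseteq K_n$ are nonempty and have at most $n$ elements, so $K_d=K_{d+1}$ for some $d<n$.

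Let $\kappa\in K_{d+1}\setminus\{\mathit{in}_H\}$. Since $J$ is least, $J(\kappa)$ is the join of the values delivered by the edges entering $\kappa$. Hence each element of $\mathrm{In}(h(\kappa))$ is the image of an edge from $K_d$ to $\kappa$. In particular there is no dummy element, so $h(\kappa)\ne\mathit{in}_G$. Thus $K_d$ satisfies the condition defining the core, and $K_n\subseteq K_d$ is contained in the core.

Steps 1 and 2 show that $[\![H]\!](z)=m$ is possible only if $v$ is produced. It remains to prove (O1) and (O2).

*Step 3: (O1).* If $H$ has no occurrence rooted at $v$, both sides equal $\top$. Otherwise let $h$ be that occurrence, and let $i\in[1,k]$ be largest with $h\in\mathcal W_i$. Take the least annotation of $H$ with input $m$. Define $J'$ by keeping its first components and replacing the second components as follows:

- at $\mathit{out}_H$, use $o$;
- at $\mathit{in}_H$, use the vector equal to $i$ on the return edges of $h$ and to $0$ elsewhere;
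- at any other $\kappa$, use $i$ if $h(\kappa)\ne v$, and the top of $Y_v$ if $h(\kappa)=v$.

The level of $J'(\mathit{in}_H)$ is at most $i$. This is trivial if $i=k$. If $i<k$, then $h\notin\mathcal W_{i+1}$, so some edge of $R_i$ is not a return edge and has value $0$. By Lemma 3.1, no other core point lies over $v$. So all core points have level at most $i$.

Consider the number $\ell$ transmitted along an edge of $H$ under $J'$. It is $0$ if the source is outside the core, by Step 2, and it is at most $i$ otherwise. It is also $0$ on edges from the core to $\mathit{out}_H$, because their images are final edges of $h$, which belongs to $\mathcal W_1,\dots,\mathcal W_i$. Hence the second components satisfy all edge constraints. The constraints on first components do not depend on second components, so $J'$ is an annotation. It goes from $m^+$ to $[\![H]\!](m)$, which proves (O1).

*Step 4: (O2).* Let $x=(\bar n,o)\in X_{\mathit{in}_G}$. Let $y=(\bar n,o)\in X_{\mathit{out}_G}$ if $v\ne\mathit{out}_G$, and $y=m^+$ otherwise. Both differ from $m$. The map $w\mapsto(\bar n,o)\in X_w$ is an annotation of $G$ from $x$ to $y$.

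Let $J$ be any annotation of $G$ from $x$ to $y$. By Step 1, $J(w)\in X_w$ for all $w$. The entry has depth $n$. If all points have depth at least $d<n$, then the edge constraints give all points depth at least $d+1$. So all points have depth $n$.

Suppose that $J(v)=(\bar n,q)\ne m$, and let $i\ge1$ be its level. Following $\mathcal W_i$-open edges, we see that every point of $D_i$ has level at least $i$, and that $q(e)\ge i$ for all $e\in R_i$. If $i<k$, the level of $J(v)$ would then exceed $i$. Hence $i=k$.

Now use the failure of (C2). If $v\ne\mathit{out}_G$, then $\mathit{out}_G\in D_k$ has positive level. If $v=\mathit{out}_G$, then $R_k\ne\varnothing$, so $q\ne\bar0$. Both contradict $J(\mathit{out}_G)\le y$. Therefore $J(v)=m$. ∎

## 6 Characterization of Programs with Kernels and Shells

By (O1), the value $m$ of an obstruction can be replaced by many interchangeable variants. We arrange these so that choosing among them encodes a colouring problem.

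Fix an obstruction $(L,f,m,m^+)$. Let $P$ be a finite lattice, let $P_1,\dots,P_s$ be nonempty chains in $P$, where $s\ge0$, and put $P_0=P$. Write $i\sqsubseteq j$ if $i=0$ or $i=j$. The poset $\widehat L$ has a top element $\infty$ and, for each $i\in[0,s]$, the elements
$$(t,i)\quad(t\in L\setminus\{m\}),\qquad\qquad(m,i,b)\quad(b\in P_i).$$
First coordinates are compared in $L$ and second coordinates by $\sqsubseteq$. Third coordinates are compared in $P$ when both are present.

A meet in $L$ can equal $m$ only if one of its arguments does. It follows that $\widehat L$ is a lattice. Meets are computed in the first two coordinates, and if the first coordinate is $m$, the third is the meet of the third coordinates that are present. It also follows that
$$A_0=\{\infty\}\cup\{(t,i)\mid t\ne m,\ i\in[0,s]\}$$
is an abstract domain of $\widehat L$.

Extend the interpretation as follows. Each $f_a$ fixes $\infty$. It sends an element with first two coordinates $(t,i)$ to the least element with first two coordinates $(f_a(t),i)$. These maps are monotone.

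Say that $B\in\mathrm{Abs}(\widehat L)$ *covers* if, for every $i\in[0,s]$, it contains some element $(m,i,b)$.

**Lemma 6.1.**

1. *Every complete $B\supseteq A_0$ covers, and so does every $B$ equivalent to $\widehat L$.*
2. *Every $B\supseteq A_0$ that covers is complete. If the obstruction is hidden, it is also equivalent to $\widehat L$.*

*Proof.* An annotation in $\widehat L$ whose exit value is not $\infty$ avoids $\infty$. Its first coordinates form an annotation in $L$, and its second coordinates do not decrease along edges. Conversely, let $J$ be an annotation in $L$ and let $b\in P_i$. Attaching the coordinate $i$ to every value, and $b$ to every value $m$, gives an annotation $J^{i,b}$ in $\widehat L$.

Let $z$ have first two coordinates $(t,i)$, and let $H\in\Gamma$. Let $J$ be the least annotation of $H$ in $L$ with input $t$ if $t\ne m$, and with input $m^+$ if $t=m$. By (O1), $J(\mathit{out}_H)=[\![H]\!](t)$. Every $J^{i,b}$ has input $z$. Consequently, $[\![H]\!](z)$ is the least element with first two coordinates $([\![H]\!](t),i)$.

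(1) Take $G,x,y$ from (O2). Then $[\![G]\!]((x,i))\le(y,i)$. Under either hypothesis there is therefore a $B$-valued annotation from $(x,i)$ to $(y,i)$. All its second coordinates equal $i$, and by (O2) one of its first coordinates is $m$.

(2) The input $\infty$ is trivial. For $z$ and $J$ as above, take the least $b$ with $(m,i,b)\in B$. Then $J^{i,b}$ is $B$-valued and its exit value is $\rho_B([\![H]\!](z))$. So $B$ is complete. If the obstruction is hidden, all values $[\![H]\!](z)$ lie in $A_0\subseteq B$, and completeness gives equivalence. ∎

We use one external hardness result. For every $\delta>0$, it is NP-hard to approximate the chromatic number $\chi$ of an $N$-vertex graph within a factor $N^{1-\delta}$ [14, Theorem 1.2]. Hence, for $\delta<1/2$ and unless P = NP, no polynomial-time algorithm distinguishes $\chi\le N^\delta$ from $\chi\ge N^{1-\delta}$. Indeed, returning $N^{1-\delta}$ or $N$ according to its answer would give such an approximation.

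**Theorem 6.2 (Dichotomy).** *Let $\Gamma$ be a finite set of deterministic programs.*

1. *If every point is produced or consumed, then $\Gamma$ has kernels, they are given by $\mathcal K_\Gamma$, and $\mathsf{Simplify}(\Gamma)$ is solvable in polynomial time. Otherwise some finite domain has no kernel for $\Gamma$, and $\mathsf{Simplify}(\Gamma)$ is inapproximable.*
2. *If every point is consumed, then $\Gamma$ has shells, they are given by $\mathcal S_\Gamma$, and $\mathsf{Refine}(\Gamma)$ is solvable in polynomial time. Otherwise some domain of a finite lattice has no shell for $\Gamma$, and $\mathsf{Refine}(\Gamma)$ is inapproximable.*

*Which cases hold is decidable in time polynomial in the size of $\Gamma$.*

*Proof.* The last claim is Lemma 3.3. The positive cases follow from Theorem 4.2, since both candidates can be computed from the tables in polynomial time. In the negative cases, fix an obstruction from Lemma 5.2, hidden in case 1. A *solution* will mean a domain equivalent to $\widehat L$ in case 1, and a complete domain containing $A_0$ in case 2. By Lemma 6.1, every solution covers, and every covering domain that contains $A_0$ is a solution.

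*No least solution.* Take $s=0$ and $P=\{0<1\}$. Both $A_0\cup\{(m,0,0)\}$ and $A_0\cup\{(m,0,1)\}$ are solutions. No subset of their intersection covers.

*A colouring bound.* Fix $r\ge3$ and let $\delta=1/(3r)$. Below, $N$ is sufficiently large. By the Ramsey bound of Erdős and Szekeres, a graph with at least $q^{r-1}$ vertices has an $r$-clique or an independent set of size $q$. Take $q=\lfloor N^{1/r}\rfloor$ and remove independent sets repeatedly. This shows that a graph on at most $N$ vertices with no $r$-clique satisfies
$$\chi\le N/q+q^{r-1}\le3N^{1-3\delta}.\tag{3}$$

*The reduction.* Let $\Phi$ be a graph on $N$ vertices and put $c=\lfloor N^\delta\rfloor$. We may assume that $\Phi$ has an $r$-clique: this can be tested in polynomial time, and otherwise (3) rules out $\chi(\Phi)\ge N^{1-\delta}$.

Replace each vertex by $N^r$ copies, with two copies adjacent iff their originals are. Number the resulting vertices $1,\dots,s$, where $s=N^{r+1}$. Let $Q$ consist of the cliques of this graph with at most $r$ vertices, including the empty one, ordered by reverse inclusion, together with a new bottom. The meet of two cliques is their union if that belongs to $Q$, and the bottom otherwise.

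Let $P=[1,c]\times Q$, ordered lexicographically, so that $P$ is a stack of $c$ copies of $Q$. For $i\in[1,s]$ let
$$P_i=\{(\gamma,\{i\})\mid\gamma\in[1,c]\}.$$
This is a chain, and choosing one of its elements amounts to choosing a colour for $i$. The lattice $\widehat L$ is constructible in polynomial time, and
$$N^{r^2}\le|Q|\le|\widehat L|\le(s+1)|L|+c\big((s+1)^r+1\big)+sc\le N^{r^2+r+1}.$$

*Suppose that $\chi(\Phi)\le N^\delta$.* Colour the copies properly with colours $\gamma_i\in[1,c]$, and let $b_i=(\gamma_i,\{i\})$. Two elements $b_i,b_j$ of different colours are comparable. Two distinct ones of the same colour meet in the bottom of that copy of $Q$. So $E=\mathrm{Cl}_\wedge\{b_1,\dots,b_s\}$ has at most $s+c+1$ elements. The set
$$A_0\cup\{(m,i,b_i)\mid i\in[1,s]\}\cup\{(m,0,b)\mid b\in E\}$$
is closed under meets and covers. It is a solution of size at most
$$(s+1)|L|+s+c+1\le N^{r+2}\le|\widehat L|^{(r+2)/r^2}.$$

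*Suppose that $\chi(\Phi)\ge N^{1-\delta}$.* Let $B$ be any solution. For each $i\in[1,s]$ choose $(m,i,(\gamma_i,\{i\}))\in B$. Give each vertex of $\Phi$ a colour carried by at least $N^r/c$ of its copies. Some colour class contains an $r$-clique, since otherwise (3) would give $\chi(\Phi)\le3N^{1-2\delta}<N^{1-\delta}$.

Thus, for some colour $\gamma$, there are at least $(N^r/c)^r$ cliques $X$ consisting of $r$ copies of colour $\gamma$. For each such $X$, the meet of the corresponding chosen elements is $(m,0,(\gamma,X))$, and it belongs to $B$. Hence
$$|B|\ge(N^r/c)^r\ge N^{r^2-1}\ge|\widehat L|^{(r^2-1)/(r^2+r+1)}.$$

As $r$ grows, the two exponents tend to $0$ and $1$. This proves inapproximability. ∎

**Remark 6.3.** The negative results on kernels hold already for collecting semantics of finite deterministic systems. Take $\widehat L$ as the state space, and let statement $a$ execute $f_a$. The principal ideals ${\downarrow}t$ form an abstract domain of $\wp(\widehat L)$, and $\mathrm{post}_a({\downarrow}t)\subseteq{\downarrow}t'$ iff $f_a(t)\le t'$. So the simplifications of this domain and their analyses correspond exactly to those of $\widehat L$. We make no such claim for shells. ∎

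**Corollary 6.4.** *Let $G$ have pairwise distinct edge labels and a point other than its entry and exit. Then $\{G\}$ has neither kernels nor shells, and both optimization problems are inapproximable.*

*Proof.* The identity is the only occurrence of $G$ in itself. So the extra point is neither produced nor consumed. ∎

**Example 6.5.** All three possible combinations occur for two statements. The set $\{b,\ a;b\}$ has kernels and shells. The set $\{a,\ a;b\}$ has kernels but does not have shells. The set $\{a;b\}$ has neither. ∎

Determinism was used only to obtain the graph conditions. On finite domains, the dichotomy for simplification holds without it.

**Corollary 6.6.** *Let $\Gamma$ be a finite set of programs, not necessarily deterministic. Either $\mathcal K_\Gamma(A)$ is the kernel of every finite domain $A$, or some finite domain has no kernel and $\mathsf{Simplify}(\Gamma)$ is inapproximable.*

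*Proof.* Suppose that $K=\mathcal K_\Gamma(A)$ is not equivalent to a finite $A$. Let $L\subseteq A$ be a minimal equivalent domain, interpreted by its b.c.a.'s. By Lemma 2.2, $K\subsetneq L$. Choose $m$ maximal in $L\setminus K$. Then $m^+=\rho_K(m)$ is the least element of $L$ strictly above $m$. Since $K$ is stable and contains all outputs, (O1) holds and $m$ is not an output.

The set $L\setminus\{m\}$ is a domain, and by minimality it is not equivalent to $L$. So, for some $G\in\Gamma$ and $x\in L$, every annotation from $x$ to $y=[\![G]\!](x)$ takes the value $m$. Here $y\ne m$, and if $x=m$ we may replace $x$ by $m^+$, using (O1). We have a hidden obstruction. Lemma 6.1 and the two negative arguments in Theorem 6.2 do not use determinism, so they apply. ∎

## 7 Related and Future Work

The closest work is that of Giacobazzi and Ranzato on kernels [9] and of Giacobazzi, Ranzato and Scozzari on shells [11]. The two candidate domains and the use of maximal preimages come from these papers. We determine when the candidates remain correct once abstraction also takes place inside programs, and what happens when they do not. The quotient of Cortesi, Filé and Winsborough [4] is an earlier notion of the part of a domain that matters for a given observation.

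Completeness of the inductive analysis of programs has been studied through computability theory [8, 2]. Giacobazzi and Ranzato [10] show that, in general, one cannot make an inductive analysis coincide with the b.c.a. of the program by minimally refining or simplifying the domain. That is a general impossibility result for a different property, whereas Theorem 6.2 classifies each set of programs. Bruni, Giacobazzi, Gori and Ranzato [1] characterize the existence of optimal *locally* complete refinements, where the semantics and the input are fixed. Our conditions concern only the flow graphs and quantify over all interpretations and inputs.

Clarke et al. [3] prove that finding the coarsest refinement separating dead-end states from bad states is NP-hard. Algorithms for finding minimal or cheapest abstractions that prove a query are given in [12, 13]. We know of no earlier dichotomy by program structure for kernels or shells.

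Two of our tools have classical ancestors. The regions in Section 4 resemble the intervals of Allen and Cocke in control flow analysis. The lattice $\widehat L$ extends the one-point case of Day's doubling construction [7].

We leave two questions open. The first is whether the alternative in Corollary 6.6 is decidable for nondeterministic flow graphs. The second is to classify shells when interpretations are restricted to additive functions on powersets. Our condition is sufficient in that setting, but we have not shown it to be necessary.

## References

[1] R. Bruni, R. Giacobazzi, R. Gori, F. Ranzato. Abstract interpretation repair. *PLDI*, 2022.

[2] N. Carpenter, R. Giacobazzi. Elusive but coverable: the recursion-theoretic structure of complete abstract interpretations. arXiv:2607.09128, 2026.

[3] E. Clarke, O. Grumberg, S. Jha, Y. Lu, H. Veith. Counterexample-guided abstraction refinement for symbolic model checking. *J. ACM* 50(5), 2003.

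[4] A. Cortesi, G. Filé, W. Winsborough. The quotient of an abstract interpretation. *Theoret. Comput. Sci.* 202, 1998.

[5] P. Cousot, R. Cousot. Abstract interpretation: a unified lattice model for static analysis of programs by construction or approximation of fixpoints. *POPL*, 1977.

[6] P. Cousot, R. Cousot. Systematic design of program analysis frameworks. *POPL*, 1979.

[7] A. Day. A simple solution to the word problem for lattices. *Canad. Math. Bull.* 13, 1970.

[8] R. Giacobazzi, F. Logozzo, F. Ranzato. Analyzing program analyses. *POPL*, 2015.

[9] R. Giacobazzi, F. Ranzato. Correctness kernels of abstract interpretations. *Inform. and Comput.* 237, 2014. arXiv:0910.4748.

[10] R. Giacobazzi, F. Ranzato. The best of abstract interpretations. *POPL*, 2025.

[11] R. Giacobazzi, F. Ranzato, F. Scozzari. Making abstract interpretations complete. *J. ACM* 47(2), 2000.

[12] P. Liang, O. Tripp, M. Naik. Learning minimal abstractions. *POPL*, 2011.

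[13] X. Zhang, M. Naik, H. Yang. Finding optimum abstractions in parametric dataflow analysis. *PLDI*, 2013.

[14] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3, 2007.
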